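# Limits of Matrix Exponential Approximation of (Peak) Age of Information for Queues of PH/G/1/1 and M/G/1/2 Type

Claude

*Autonomous unpublished manuscript*

## Abstract

With phase-type service, the Age of Information (AoI) of bufferless and single-buffer queues has a matrix exponential distribution. Other service times must be approximated. We study the smallest uniform error in the age violation probability that a matrix exponential form of order $n$ can achieve. We treat the AoI and peak AoI of the $PH/G/1/1/P(p)$ queue and the AoI of the $M/G/1/2/R(r)$ queue.

Suppose that the service time has finite variance and an atom at its positive minimum, as deterministic service does. Replacing the service law and solving the new queue exactly gives error $\Theta(n^{-1})$ for the best replacement. Forms that need not be distributions give $\Theta(n^{-3/2})$. Every form that is a distribution has error $\Omega(1/(n\ln n))$. The logarithm cannot be removed entirely: for the AoI of the $PH/D/1/1$ queue, we construct distributions with error $O(1/(n\ln^\gamma n))$ for every $\gamma<1/2$.

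## 1 Introduction

A source sends time-stamped packets through a queue to a monitor. The AoI $\Delta$ is the time since the newest delivered packet was generated, and the peak AoI (PAoI) $\Phi$ is its value just before a delivery. We study their long-run distributions in two systems with i.i.d. positive service times $\Theta$ of finite mean:

1. The $PH/G/1/1/P(p)$ queue has phase-type (PH) renewal arrivals and no buffer. An arrival preempts the packet in service with probability $p$.
2. The $M/G/1/2/R(r)$ queue has Poisson arrivals and one waiting place. An arrival replaces the waiting packet with probability $r$.

Akar, Doğan and Atay [1] solved both systems for PH service of order $\ell$, obtaining matrix exponential (ME) distributions of order $O(\ell)$. They reach other service laws through the denseness of PH distributions. In particular, they compute age violation probabilities for the $PH/D/1/1$ queue using Erlang service of orders 10 and 100. This raises the question of how much a better substitute, or any other method with an answer of the same form, could gain.

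Transform formulas and bounds for general service appear in [2], [3], and [4] certifies truncation errors in a slotted model. Erlang is the least variable PH law of a given order [5], and laws that vanish on an initial interval are known to be hard to fit [6]. ME laws can be much more concentrated than Erlang [7]. Battagliola and Peralta [8], [9] proved this with damped trigonometric polynomials, reaching a squared coefficient of variation of $O(n^{-2})$. These constructions do not show what the best approximation of an age distribution is. In systems theory, Hankel singular values give lower bounds for rational approximation of delays [10], without a positivity constraint.

An *age law* will mean the AoI cdf of either queue, or the PAoI cdf of the first. A *form of order $n$* is a function
$$v(x)=\mathbf g e^{Ax}\mathbf h,\qquad x\ge0,$$
with real vectors $\mathbf g,\mathbf h$ and a real stable matrix $A$ of size at most $n$. For an age law $F$, put $\bar F=1-F$. We take the infimum of $\sup_{x\ge0}|\bar F(x)-v(x)|$ over three classes of forms of order $n$:

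- all forms, giving $e_{\rm form}(n)$;
- survival functions of probability distributions, giving $e_{\rm dist}(n)$;
- survival functions of the corresponding age law in the same queue with another service law, giving $e_{\rm queue}(n)$.

Thus $e_{\rm form}\le e_{\rm dist}\le e_{\rm queue}$. We use two assumptions.

**(A1)** $E[\Theta^2]<\infty$.

**(A2)** For some $d>0$, $\Theta\ge d$ almost surely and $\Pr\{\Theta=d\}>0$.

Our contributions are as follows.

- Under (A1) and (A2), $e_{\rm queue}(n)\asymp n^{-1}$ and $e_{\rm form}(n)\asymp n^{-3/2}$, for all $p$ and $r$. For comparison, Erlang substitution in $PH/D/1/1$ has error of order $\ell^{-1/2}$.
- Under (A2), $e_{\rm dist}(n)\ge c/(n\ln n)$ for large $n$. Under both assumptions, requiring a nonnegative density therefore multiplies the best error by $n^{1/2+o(1)}$.
- For the AoI of $PH/D/1/1$, $e_{\rm dist}(n)=O(1/(n\ln^\gamma n))$ for every $\gamma<1/2$. Some ME distributions thus beat every substitution of the service law by an unbounded factor. The exact power of the logarithm is left open.

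Section 2 develops the approximation tools. Section 3 proves the general bounds, Section 4 treats $PH/D/1/1$, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Constants $c$, $C$ and those in $O(\cdot)$ may depend on the fixed queue, but not on the order or on $x$. The Wasserstein distance between cdfs is $W_1(G,G')=\int|G-G'|\,dx$. We write $u(x)=\int e^{i\omega x}\hat u(\omega)\,d\omega$ and call the support of $\hat u$ the spectrum of $u$.

Fix an even Schwartz probability density $K$ with spectrum in $[-1,1]$, and put $K_m(x)=mK(mx)$. Fix a smooth function $0\le\chi\le1$ that equals 1 on $[0,4]$ and is supported in $(-1,5)$.

### 2.2 Matrix Exponential Forms

Orders add under sums. They do not increase under rescaling, multiplication by $e^{-x}$, or integration from $x$ to $\infty$. If $v$ has order $n$, every matrix with entries $v(x_i+y_j)$ has rank at most $n$, and the same holds for finite differences of $v$.

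The first lemma uses exponential damping of a trigonometric polynomial, as in [7]–[9].

**Lemma 1.** *Let $n\ge3$ and let $u$ be real with $\|\hat u\|_1\le n^2$. Suppose its spectrum lies in at most $n^{0.9}$ intervals of total length $O(n)$. Then some form $v$ of order $O(n)$ satisfies*
$$\chi u\le v\le\chi u+Cn^{-2}e^{-x},\qquad x\ge0 .$$

*Proof.* Let $P$ be the 6-periodic extension of $n^x\chi(x)u(x)$. By integration by parts, the transform of $n^x\chi(x)$ is at most $C_An^6(1+|\omega|)^{-A}$ in modulus, for every $A$. Hence the Fourier coefficients of $P$ at distance more than $n^{0.1}$ from the spectrum of $u$ have absolute sum $O(n^{-2})$. Deleting them leaves a real trigonometric polynomial $P_0$ with $O(n)$ terms.

For $x\ge0$,
$$n^{-x}P(x)=\sum_{j\ge0}n^{-6j}(\chi u)(x-6j).$$
Since $|u|\le n^2$, the terms with $j\ge1$ total $O(n^{-2}e^{-x})$. Take $v=n^{-x}P_0+Cn^{-2}e^{-x}$. ∎

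### 2.3 Sparse Trigonometric Sums

We use the partial colouring theorem of Lovett and Meka [11]. If $\mathbf v_k\in\mathbb R^M$ and $c_k\ge0$ satisfy $\sum_ke^{-c_k^2/16}\le M/16$, then there is $\mathbf y\in[-1,1]^M$ with at least $M/2$ coordinates equal to $\pm1$ and with $|\langle\mathbf y,\mathbf v_k\rangle|\le c_k\|\mathbf v_k\|_2$ for all $k$. Their statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. This version follows by compactness.

Repeated partial colouring is a standard way to sparsify a sum. The next two lemmas are half-line counterparts of periodic results of DeVore and Temlyakov [12].

**Lemma 2.** *Let $u$ be real, with spectrum in $[-\Omega,\Omega]$, $\Omega\ge1$, and $\|\hat u\|_1\le B$. For each $m\ge1$ there is a sum $u'$ of $O(m)$ real sinusoids such that*
$$|u(x)-u'(x)|\le CB\sqrt{\frac{\ln(2+\Omega/m)}{m}}\,(1+|x|),\qquad x\in\mathbb R .$$

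*Proof.* Rounding the frequencies costs an arbitrarily small multiple of $|x|$. We may therefore assume that $u=\sum_{i=1}^Nw_i\cos(\omega_ix+\theta_i)$, with $w_i>0$, $\sum w_i\le B$ and $|\omega_i|\le\Omega$.

Suppose $N\ge100m$. Select the $\lceil N/2\rceil$ smallest weights, each of which is at most $2B/N$. On these indices, use the vector $(w_i)$ with threshold 0, together with
$$\mathbf v_k=\big(w_i\cos(\omega_ik/\Omega+\theta_i)\big),\qquad c_k=4\sqrt{\ln(2+200\Omega/N)+|k|/\Omega},\qquad k\in\mathbb Z .$$
The sum in the colouring theorem is at most $1+0.015N\le N/32$. After negating $\mathbf y$ if necessary, at least $N/8$ of its coordinates equal $-1$. Replacing each selected $w_i$ by $w_i(1+y_i)$ preserves the total weight and leaves at most $7N/8$ terms.

The resulting change $q$ in the function satisfies $|q(k/\Omega)|\le2Bc_k/\sqrt N$. Choose a Schwartz function $\varphi$ such that $\int\varphi(x)e^{-i\omega x}dx$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson summation gives $q(x)=\sum_kq(k/\Omega)\varphi(\Omega x-k)$, so
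$$|q(x)|\le CB\sqrt{\ln(2+\Omega/m)/N}\,(1+|x|).$$
Repeat until $N<100m$. The successive errors are dominated by a geometric series. ∎

**Lemma 3.** *Let $\psi(x)=\int(z-x)^+\mu(dz)$, where $\mu$ is a signed measure on $[0,2]$ of total variation at most 1. For each $m\ge1$, some form $v$ of order $O(m)$ satisfies*
$$|\psi(x)-v(x)|\le Cm^{-3/2}e^{-x/2},\qquad x\ge0 .$$

*Proof.* We may assume that $m$ is large. Define $\psi$ on $\mathbb R$ by the same formula and put $u=e^x\chi\psi$. Then $u$ is supported in $[-1,2]$, and $u''$ is a measure of total variation $O(1)$. Thus $|\hat u(\omega)|\le C(1+|\omega|)^{-2}$.

The function $u_0=u*K_m$ is $O(m^{-2})$ on $[4,\infty)$. By Lemma 1, a form of order $O(m)$ approximates it within $O(m^{-2})$ on $[0,\infty)$.

Since $K$ is even, the transform of $u-u_0$ is at most $C\min(m^{-2},\omega^{-2})$ in modulus. Split it into the bands $|\omega|\le m$, indexed by $j=0$, and $2^{j-1}m<|\omega|\le2^jm$ for $j\ge1$. Band $j$ has $L^1$ norm $O(2^{-j}/m)$.

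Discard the bands with $2^j>m$, at a cost of $O(m^{-2})$. Apply Lemma 2 to each other band with parameter $\lceil m2^{-j}\rceil$. This uses $O(m)$ sinusoids, and the error is at most
$$Cm^{-3/2}(1+x)\sum_{j\ge0}2^{-j/2}\sqrt{j+1}.$$
Multiplying by $e^{-x}$ completes the proof. ∎

### 2.4 Periodic Functions with Small Support

For $b(\theta)=\sum_jb_je^{ij\theta}$, define
$$|b|_\infty=\sup_j|b_j|,\quad |b|_1=\sum_j|b_j|,\quad |b|_-=\sum_{j\le0}|b_j|,\quad |b|_*=\sum_j(1+|j|)|b_j| .$$
Arc lengths are normalized so that the circle has length 1.

Kozma and Olevskii [13] showed that a nontrivial trigonometric series can converge to zero almost everywhere while its negative-frequency part is small. That phenomenon suggested the following finite statement, which is used only in Section 4.

**Lemma 4.** *Let $\alpha>2$. For all large $R$, there are an integer $J\le\exp(R^\alpha)$ and a function $b$ with real Fourier coefficients such that*
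$$|b-1|_\infty\le1/R,\qquad |b-1|_-+\sum_{j>J}|b_j|\le1/R,$$
*and $b$ vanishes outside at most $J$ arcs of total length at most $1/R$.*

*Proof.* Put $\eta=(2\epsilon+6\epsilon^2)/(1-3\epsilon)$, and fix $\epsilon\in(0,1/10)$ so small that $\eta/\epsilon<\alpha$. Constants in this proof may depend on $\epsilon$.

*Step 1: one gap.* Since $\epsilon+2\epsilon^2>\epsilon/(1-\epsilon)$, there is a real trigonometric polynomial of mean zero that is at most $\epsilon+2\epsilon^2$ everywhere and is less than $-1$ on a closed arc $I$ of length greater than $\epsilon$. Write it as $\operatorname{Re}H$, where $H$ has only positive frequencies.

Choose a smooth $\xi$ that equals 1 on $I$ and is supported where $\operatorname{Re}H<-1$. For large $s$, let $z=(1-\xi)e^{sH}$. It vanishes on $I$. The function $e^{sH}$ has constant term 1 and no negative frequencies. Differentiating $z$ and $\xi e^{sH}$ four times therefore gives
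$$\sum_j(1+j^2)|z_j|\le Cs^4e^{(\epsilon+2\epsilon^2)s},\qquad |z_0-1|+\sum_{j<0}j^2|z_j|\le Cs^4e^{-s}. \tag{1}$$

*Step 2: spreading the coefficients.* Let $\phi$ be a periodic $C^1$ function with $\phi''=\operatorname{sgn}\sin\theta$. For $|t|\ge1$,
$$|e^{it\phi}|_\infty\le C|t|^{-1/2},\qquad |e^{it\phi}|_1\le C|t|^{1/2},\qquad |e^{it\phi}|_*\le Ct^2. \tag{2}$$
The first bound is van der Corput's second-derivative estimate on each half of the circle. The second follows from Cauchy–Schwarz and Parseval after splitting the frequencies at $|t|$. The third follows in the same way from the $L^2$ norm of the second derivative.

Take $t=e^{2(\epsilon+3\epsilon^2)s}$ and $L=\lceil e^{3s}\rceil$, and set
$$w_s(\theta)=z(L\theta+t\phi(\theta))=\sum_jz_je^{ijL\theta}e^{ijt\phi(\theta)} .$$
For large $s$, (1) and (2) give
$$|w_s-1|_\infty\le e^{-\epsilon^2s/2},\quad |w_s-1|_-\le e^{-(1-2\epsilon)s},\quad |w_s|_1\le e^{(2\epsilon+6\epsilon^2)s},\quad |w_s|_*\le e^{4s}. \tag{3}$$
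For the second bound, the terms with $j\le0$ contribute $O(s^4e^{-s}\sqrt t)$, and a term with $j>0$ contributes at most $|z_j|\,|e^{ijt\phi}|_*/(jL)$. The other three bounds follow term by term.

The phase $L\theta+t\phi(\theta)$ has derivative $L(1+o(1))$. So for large $s$, $w_s$ vanishes on $L$ arcs of total length at least $\epsilon$.

*Step 3: repeated gaps.* Let $s_0=4\epsilon^{-2}\ln R$ and $s_k=(1+\eta)^ks_0$. Start with $b^{(0)}=1$ and let $E_0$ be the whole circle. Let $J_k$ be the larger of $|b^{(k)}|_*$ and the number of arcs in $E_k$. Define
$$M_k=\lceil e^{2s_k}J_k\rceil,\qquad b^{(k+1)}(\theta)=b^{(k)}(\theta)\,w_{s_k}(M_k\theta).$$
Obtain $E_{k+1}$ by removing from $E_k$ the arcs on which Step 2 makes the new factor vanish.

Since $\sum_{i<k}s_i\le s_k/\eta$, (3) gives $|b^{(k)}|_1\le e^{(1-3\epsilon)s_k}$. A positive frequency of the new factor produces a nonpositive frequency only when paired with a frequency of $b^{(k)}$ that is at most $-M_k$. Hence
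$$|b^{(k+1)}-b^{(k)}|_-\le|b^{(k)}|_1|w_{s_k}-1|_-+|w_{s_k}|_1J_k/M_k\le2e^{-\epsilon s_k}.$$
Each residue class modulo $M_k$ contains at most one integer of modulus below $M_k/2$. Hence
$$|b^{(k+1)}-b^{(k)}|_\infty\le e^{-\epsilon^2s_k/2}\big(|b^{(k)}|_\infty+2J_k/M_k\big).$$
It follows that $|b^{(k)}-1|_-$ and $|b^{(k)}-1|_\infty$ are $O(R^{-2})$, uniformly in $k$.

An arc of length $y$ contains at least $M_ky-2$ full periods of the new factor. Thus $|E_{k+1}|\le(1-\epsilon)|E_k|+2J_k/M_k$, which gives
$$|E_k|\le(1-\epsilon)^k+O(R^{-2}).$$
Also, $E_{k+1}$ has at most $J_k+M_ke^{4s_k}$ arcs, and
$$|b^{(k+1)}|_*\le J_k|w_{s_k}|_1+M_k|b^{(k)}|_1|w_{s_k}|_* .$$
Therefore $J_{k+1}\le e^{8s_k}J_k$.

Stop at $k=\lceil\epsilon^{-1}\ln(8R)\rceil$ and put $J=\lceil R^2J_k\rceil$. The coefficients beyond $J$ have absolute sum at most $R^{-2}$, and
$$\ln J\le Cs_k\le CR^{\eta/\epsilon}\ln R\le R^\alpha .$$
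Finally, replace each coefficient by its real part. The resulting function vanishes outside $E_k\cup(-E_k)$ and has all the required properties. ∎

## 3 Approximation of the AoI and PAoI Distributions

Let $D$ be the system time of a delivered packet and $\lambda$ the arrival rate. The delivery rate is $\lambda_s=1/(E\Phi-ED)\le\lambda$. Between deliveries, the age rises at unit speed from a system time to the next peak. This gives the general formula of [2],
$$\bar F_\Delta(x)=\lambda_s\big(E(\Phi-x)^+-E(D-x)^+\big). \tag{4}$$
We first describe the laws $P_D$ and $P_\Phi$ for a general service cdf $G$.

### 3.1 Bufferless Queues

Let the interarrival time be $PH(\boldsymbol\tau,T)$ of order $k$, with no mass at zero and exit vector $\boldsymbol\kappa=-T\mathbf1$. Put
$$\mathbf a(x)=\boldsymbol\tau\exp\big((T+(1-p)\boldsymbol\kappa\boldsymbol\tau)x\big).$$
Measured from an arrival, $a_i(x)$ is the probability that no preempting arrival occurs within time $x$ and that the arrival phase is then $i$. The matrix in the exponent is a generator or a subgenerator, so the derivative of $\mathbf a$ decays exponentially.

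The durations of successful attempts ending in phase $i$, and of failed attempts, have the subprobability laws
$$M_i(dx)=a_i(x)G(dx),\qquad B(dx)=-\tfrac{d}{dx}\big(\mathbf a(x)\mathbf1\big)\,\bar G(x)\,dx .$$
Let $M=\sum_iM_i$ have mass $q>0$. Then $B$ has mass $1-q$. Put $U=\sum_{j\ge0}B^{*j}$, and let $I_i$ be the PH law of the time until the next arrival from phase $i$.

A peak consists of a successful attempt, an idle period, some failed attempts and another successful attempt. Therefore
$$P_D=M/q,\qquad P_\Phi=\sum_iY_i*I_i,\qquad Y_i=M_i*U*M/q. \tag{5}$$

### 3.2 Single Buffer Queues

The buffer is empty at the start of each service. If that service lasts $\theta$, the next packet served waits more than $w$ exactly when there is an arrival in the first $\theta-w$ time units and no replacing arrival in the last $w$. For $w<\theta$, this has probability $(1-e^{-\lambda(\theta-w)})e^{-r\lambda w}$. Thus, in distribution,
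$$W=\min\{(\Theta_0-X_0)^+,X'\},\qquad D=W+\Theta_1,\qquad\Phi=W+\max(\Theta_1,X_1)+\Theta_2. \tag{6}$$
Here $\Theta_0,\Theta_1,\Theta_2$ have law $G$, and $X_0,X_1,X'$ are exponential with rates $\lambda,\lambda,r\lambda$. All six are independent, and $X'=\infty$ if $r=0$.

*Remark.* Under (A2), this PAoI has an atom at $2d$. No continuous function approximates its cdf within less than half of that atom, which is why it is excluded from the age laws.

### 3.3 Properties of the Age Laws

**Lemma 5.** *Every age law $F$ has the following properties.*

*(a) $\bar F(x)=\int(z-x)^+\mu(dz)$ for a signed measure $\mu$ on $[0,\infty)$. Its total variation is at most a constant $V$ that depends only on the arrival process. Under (A1), $\int z^2|\mu|(dz)<\infty$.*

*(b) Under (A2), $\mu$ is supported on $[d_*,\infty)$, $F(d_*)=0$, and $a:=-\mu(\{d_*\})>0$. Here $d_*=d$ for the AoI and $d_*=2d$ for the PAoI.*

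*(c) Replacing $G$ by $G'$ changes $F$ uniformly by at most $CW_1(G,G')$, provided this distance is small enough.*

*(d) If $G$ is ME of order $\ell$, then $\bar F$ is a form of order $O(\ell)$.*

*Proof.* (a) For the AoI, take $\mu=\lambda_s(P_\Phi-P_D)$ and $V=2\lambda$. For the PAoI, let $f_i$ be the density of $I_i$, extended by zero to the negative axis. Take $\mu=-\sum_iY_i*df_i$. The measure $\sum_iY_i$ is a probability, and each $df_i$ is a finite signed measure with an exponential tail. The moment claim follows from (5) and (6), since $M_i\le G$ and $B$ has an exponential tail.

(b) In both queues, $D\ge d$, $\Pr\{D=d\}>0$ and $\Phi\ge2d$. This settles the AoI. For the PAoI, $f_i(0)=\kappa_i$ gives
$$a=q^{-1}\Pr\{\Theta=d\}^2\,(\mathbf a(d)\boldsymbol\kappa)(\mathbf a(d)\mathbf1).$$
This is positive because $\mathbf a(d)\boldsymbol\kappa\ge\boldsymbol\tau e^{Td}\boldsymbol\kappa$ and PH densities are positive on $(0,\infty)$.

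(c) Put $\delta=W_1(G,G')$, and mark quantities of the new queue by primes. Let $\|\sigma\|$ be the supremum of $|\int\varphi\,d\sigma|$ over 1-Lipschitz $\varphi$ with $|\varphi(0)|\le1$. Then
$$\|\sigma_1*\sigma_2\|\le\|\sigma_1\|\int(1+x)\,|\sigma_2|(dx).$$

In the bufferless queue, the functions $\varphi a_i$ are uniformly Lipschitz, so $\|M_i-M_i'\|\le C\delta$. The exponential decay of the derivative of $\mathbf a$ also gives $\|B-B'\|\le C\delta$. For small $\delta$, it follows that $q'\ge q/2$ and that $U'$ has bounded mass and first moment. The identity $U-U'=U*U'*(B-B')$ now gives $\|Y_i-Y_i'\|\le C\delta$. This proves the PAoI claim, because the cdfs of the $I_i$ are bounded and Lipschitz. It also yields
$$\|P_D-P_D'\|+\|P_\Phi-P_\Phi'\|\le C\delta .$$

In the single-buffer queue, the same bound follows by coupling the service times in (6). In both queues, $|\lambda_s-\lambda_s'|\le C\lambda^2\delta$, and (4) proves the AoI claim.

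(d) In (5), $M_i$ and $B$ have rational Laplace transforms of degree at most $k\ell$. In (6),
$$\Pr\{W>w\}=e^{-r\lambda w}\int_0^\infty\lambda e^{-\lambda y}\bar G(w+y)\,dy$$
has order $\ell$, and $\max(\Theta_1,X_1)$ has order $2\ell+1$. So $D$ and $\Phi$ have rational transforms of degree $O(\ell)$. Apply (4). ∎

### 3.4 Lower Bounds

Assume (A2), and choose $0<d_0\le d_*$ such that $|\mu|((d_*,d_*+d_0])\le a/2$. The density of $F$ is zero before $d_*$ and lies between $a/2$ and $3a/2$ on $(d_*,d_*+d_0)$. We sample this jump on a grid and compare ranks. The first bound below is a discrete version of the Hankel method of [10]. The other two use bounded variation and positivity, respectively.

**Theorem 1.** *Under (A2), every age law satisfies, for all sufficiently large $n$,*
$$e_{\rm form}(n)\ge\frac{ad_0}{32\,n^{3/2}},\qquad e_{\rm queue}(n)\ge\frac{ad_0}{16\lceil4nV/a\rceil},\qquad e_{\rm dist}(n)\ge\frac{ad_0}{100\lceil n\ln n\rceil}.$$

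*Proof.* Let $v$ be a form of order $n$ with error $\varepsilon$. For an integer $N$, put $h=d_0/N$. For $|j|<N$, let $s_j$ and $s_j'$ be the central second differences of $\bar F$ and $v$ at $d_*+jh$, with step $h$. Then $|s_j-s_j'|\le4\varepsilon$, and
$$s_j=\int\big(h-|z-d_*-jh|\big)^+\mu(dz).$$
The integrands sum to at most $h$, so
$$|s_0+ah|+\sum_{j\ne0}|s_j|\le ah/2. \tag{7}$$
Let $S=(s_{j-i})$ and $S'=(s'_{j-i})$ be the corresponding $N\times N$ matrices. The matrix $S'$ has rank at most $n$.

*Arbitrary forms.* Take $N=2n$. By (7), every singular value of $S$ is at least $ah/2$. The Eckart–Young theorem gives
$$n(ah/2)^2\le\|S-S'\|_{\rm Frob}^2\le16N^2\varepsilon^2,$$
which is the first bound.

*Forms arising from a queue.* Lemma 5(a) applies to $v$, so $\sum_j|s_j'|\le hV$. Thus $S'$ has operator norm at most $hV$, and
$$N|s_0'|=|\operatorname{tr}S'|\le nhV .$$
For $N=\lceil4nV/a\rceil$, this gives $|s_0'|\le ah/4$. Since $|s_0|\ge ah/2$, we obtain $\varepsilon\ge ah/16$.

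*Distributions.* Take $N=\lceil n\ln n\rceil$ and suppose that $\varepsilon\le ah/100$. Define
$$m_j=\frac{v(d_*+jh)-v(d_*+(j+1)h)}{ah},\qquad|j|<N .$$
Then $0\le m_j\le2$ and $m_0\ge0.48$. By telescoping, $\sum_{j<0}m_j\le0.02$.

The matrix $(m_{j-i})$ has rank at most $n$. Because its entries are nonnegative, its strictly lower triangular part has operator norm at most $0.02$. The remaining upper triangular matrix therefore has at most $n$ singular values above $0.02$, and each is at most $2N$. Its determinant is $m_0^N$, so
$$0.48^N\le0.02^{N-n}(2N)^n,\qquad\text{that is,}\qquad24^N\le(100N)^n .$$
This is false for large $n$. ∎

### 3.5 Upper Bounds

**Theorem 2.** *Under (A1), every age law satisfies $e_{\rm queue}(n)=O(n^{-1})$ and $e_{\rm form}(n)=O(n^{-3/2})$.*

*Proof.* Let $Z\ge0$ have finite second moment. We claim that order $O(m)$ suffices for each of two tasks:

1. approximating the law of $Z$ by an ME law with a density, within $O(m^{-1})$ in $W_1$;
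2. approximating $E(Z-x)^+$ by a form, uniformly within $O(m^{-3/2})$.

First let $Z\le1$. The second task is Lemma 3. For the first, let $X$ be independent of $Z$ with density $K_m$. Let $u$ be the sum of the densities of $Z+X$ and $-(Z+X)$. On $[0,\infty)$, $u$ is the density of $|Z+X|$, whose law is within $E|X|=O(1/m)$ of that of $Z$. Its spectrum lies in $[-m,m]$, and $\|\hat u\|_1=O(m)$. Lemma 1 gives a nonnegative form $v$ with $\int_0^\infty(1+x)|v-u|\,dx=O(m^{-2})$. Normalizing $v$ completes the task. In both tasks, the constants do not depend on the law of $Z$.

For general $Z$, first replace $Z$ by $\min(Z,m^2)$, which costs at most $E[Z^2]/m^2$ in either task. Split its range into $[0,1]$ and the intervals $(2^{j-1},2^j]$, with probabilities $P_0,P_1,\ldots$. There are $O(\ln m)$ pieces. Rescale piece $j$ by $2^{-j}$ and treat it with parameter $\lceil m2^{-j/2}\rceil$. The total order is $O(m)$. With $\beta=1$ for the first task and $\beta=3/2$ for the second, the total error is at most
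$$Cm^{-\beta}\sum_jP_j2^{j(1+\beta/2)}\le Cm^{-\beta}(1+E[Z^2]).$$
This proves the claim.

The bound on $e_{\rm queue}$ follows from the first task with $Z=\Theta$ and Lemma 5(c),(d). The bound on $e_{\rm form}$ follows from the second task, applied to the normalized positive and negative parts of $\mu$ in Lemma 5(a). ∎

## 4 Analytical Example: the PH/D/1/1 Queue

Let $p=0$ and choose the time unit so that $\Theta=1$. Then $D=1$ and $\Phi=2+I$, where the idle time $I$ is PH with no mass at zero. By (4), the AoI density is
$$f(x)=\begin{cases}0,&x<1,\\ \lambda_s,&1\le x\le2,\\ \lambda_s\Pr\{I>x-2\},&x>2.\end{cases}$$

### 4.1 Erlang Substitution

Replace the service time by an Erlang variable $\Theta'$ of order $\ell$ and mean 1, as in [1]. The new peak is at least the sum of two independent copies of $\Theta'$, so $\Pr\{\Phi'\le1\}$ is exponentially small. The error at $x=1$ is therefore
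$$\lambda_s'\big(E(1-\Theta')^+-E(1-\Phi')^+\big)\sim\frac{\lambda_s}{\sqrt{2\pi\ell}} .$$
Lemma 5(c) gives a matching uniform upper bound of $O(\ell^{-1/2})$.

Up to constant factors, accuracy $\varepsilon$ thus takes $\varepsilon^{-2}$ Erlang phases. By Theorems 1 and 2, it takes order $\varepsilon^{-1}$ with the best substitute, and order $\varepsilon^{-2/3}$ with the best unrestricted form.

### 4.2 Distributions That Beat Every Substitution

Resolving the jump at $x=1$ on the scale $1/(nR)$ uses frequencies up to $nR$. Lemma 4 lets us keep only a fraction $1/R$ of them. This creates small shifted copies of the correction at the jump. The copies on the right lie where the density is positive, so it suffices that each is small. The copies on the left have small total mass, so they can be covered by a nonnegative function.

**Theorem 3.** *For the AoI of the $PH/D/1/1$ queue and every $0<\gamma<1/2$, there are $c,C>0$ such that, for all large $n$,*
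$$\frac{c}{n\ln n}\le e_{\rm dist}(n)\le\frac{C}{n(\ln n)^\gamma}.$$
*In particular, $e_{\rm dist}(n)/e_{\rm queue}(n)\to0$.*

*Proof.* By Theorem 1, only the upper bound remains to be proved.

*Isolating the jump.* Let $g(x)=2-x$ on $[1,2]$, and $g=0$ elsewhere. The function $f_1=f-\lambda_sg$ is nonnegative, continuous and piecewise smooth. On $[2,\infty)$ it equals a fixed form $f_2$, so Lemma 3 applies to a constant multiple of $f_1-f_2$. Adding $f_2+Cn^{-3/2}e^{-x/2}$ to the resulting approximant gives a nonnegative form $v_1$ of order $O(n)$ with
$$\int_0^\infty|v_1-f_1|\,dx=O(n^{-3/2}).$$
It remains to approximate $g$.

Put $R=(\ln n)^\gamma$, $N=nR$ and $h=n^{-1/2}$. Apply Lemma 4 with $2<\alpha<1/\gamma$, so that $J=n^{o(1)}$. Let $\beta_j$ be the Fourier coefficients of $b-1$. They satisfy $\sum_j|\beta_j|\le J+1$. Define $\rho=g*(K_N-K_n)$ and
$$u(x)=(g*K_n)(x)+\sum_jb_j\rho(x-jh)=(g*K_N)(x)+\sum_j\beta_j\rho(x-jh). \tag{8}$$

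*Spectrum.* The first sum in (8) has transform $\hat\rho(\omega)b(-h\omega)$. Apart from $[-n,n]$, the spectrum of $u$ therefore lies in $O(NhJ)=n^{1/2+o(1)}$ intervals of total length $O(N/R)=O(n)$. Also, $\|\hat u\|_1=O(NJ)=o(n^2)$.

*Accuracy.* We have $g(x)=\mathbf1\{x\ge1\}-(x-1)^++(x-2)^+$. Convolution with $K_m$ changes a step at the origin by an odd function bounded by $C(1+m|x|)^{-6}$. It changes the ramp $x^+$ by at most $Cm^{-1}(1+m|x|)^{-6}$. Consequently,
$$|\rho(x)|\le C(1+n|x-1|)^{-6}+Cn^{-1}(1+n|x-2|)^{-6}, \tag{9}$$
$$\Big|\int_{-\infty}^x\rho\Big|\le Cn^{-1}(1+n|x-1|)^{-2}+Cn^{-2},\qquad\Big|\int_{-\infty}^x(g*K_N-g)\Big|\le\frac CN .$$
Since $|\beta_j|\le1/R$ and $nh\ge1$, summing over $j$ gives
$$\sup_x\Big|\int_{-\infty}^x(u-g)\Big|\le\frac CN+\frac C{nR}+\frac{C(J+1)}{n^2}=O(1/N). \tag{10}$$

*Positivity.* Insert (9) into the second expression in (8). For $1\le j\le J$, the first term of (9) contributes at most
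$$\frac CR\sum_{j=1}^J(1+n|x-1-jh|)^{-6}.$$
This is $O(1/R)$ everywhere. On $[1,3/2]$ it is dominated by $g*K_N$, which is at least $1/5$ there for large $n$. Outside $[1,3/2]$, we have $|x-1-jh|\ge h$ because $Jh\to0$, so it is $O(Jn^{-3})=O(n^{-2})$.

The remaining contributions are the first term of (9) for $j\notin[1,J]$ and the second term for all $j$. Their coefficients total $O(1/R+J/n)=O(1/R)$. Hence there are points $x_i$ and weights $c_i\ge0$ such that
$$u(x)\ge-Cn^{-2}-\sum_ic_i(1+n|x-x_i|)^{-2},\qquad\sum_ic_i=O(1/R).$$

The function $Q=K*(1+|\cdot|)^{-2}$ is integrable, has spectrum in $[-1,1]$, and is at least $c(1+|x|)^{-2}$. For a suitable constant $C'$, the function
$$u_+(x)=u(x)+C'\sum_ic_iQ(n(x-x_i))$$
is therefore at least $-Cn^{-2}$. The added term has mass $O(1/N)$ and spectrum in $[-n,n]$, and its transform has $L^1$ norm $O(1)$. Thus $u_+$ satisfies both (10) and the hypotheses of Lemma 1.

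*Conversion to a distribution.* Apply Lemma 1 to $u_+$ and add a further multiple of $n^{-2}e^{-x}$. This gives a nonnegative form $v_0$ of order $O(n)$ with $|v_0-\chi u_+|\le Cn^{-2}e^{-x}$. Since $\chi g=g$, integration by parts and (10) yield
$$\sup_{x\ge0}\Big|\int_0^x(v_0-g)\Big|=O(1/N).$$
The nonnegative form $\lambda_sv_0+v_1$ has total mass $1+O(1/N)$. After normalization, it is the density of an ME law of order $O(n)$ whose cdf is uniformly within $O(1/N)$ of $F_\Delta$. Replacing $n$ by a small constant multiple completes the proof. ∎

## 5 Conclusions

For service times with finite variance and an atom at their positive minimum, we have determined how far the matrix exponential solutions of [1] can be improved as approximations of the age laws. The best substitution of the service law has error of order $n^{-1}$, and the best unrestricted form has error of order $n^{-3/2}$. Probability distributions can improve on substitution by at most a factor $O(\ln n)$. For the AoI of $PH/D/1/1$, they do improve on it by a factor of at least $(\ln n)^{1/2-o(1)}$.

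The exact power of this logarithm remains open. The results are asymptotic and concern absolute error, and we have not tested the constructions numerically at moderate orders.
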